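# Unicast Loss Tomography Without Spatial Independence: Identifying Phase-Type Drop-Tail Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unicast loss tomography usually rests on two approximations: that links lose packets independently, and that closely spaced packets share the same fate. This paper shows that neither is needed when the links are modeled as queues. We consider a tree of first-in first-out drop-tail queues, each with room for at least two packets, with independent phase-type service times whose densities are positive at zero. The cross traffic is an exogenous Markovian arrival process, which may be dependent across links and over time. We observe only which unicast probes are delivered, and the probes must keep an arbitrary minimum spacing. We prove that the loss statistics of a single path determine its number of queues, every buffer size, every service distribution, and the law of its cross traffic. They therefore determine every link loss rate. With several receivers they also determine the physical tree and the traffic matrix. Under uniform bounds on path size, rates and mixing times, $\varepsilon^{-C}$ probes estimate the loss rates to accuracy $\varepsilon$, where $C$ depends on these bounds and the spacing but not on the number of hidden traffic states. Examples show that identifiability can fail for buffers of size one and for deterministic service.

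## I. INTRODUCTION

### A. Background and Motivation

Loss tomography seeks the loss rates of internal links from measurements at the edge of a network. With multicast probes and independent links, the rates of the logical tree are identifiable [1]. Unicast methods imitate a multicast probe with a pair or stripe of closely spaced packets [2]–[4], and the imitation is imperfect.

Nowak and Coates [2] made this imperfection part of the model. They observed that the loss rates are then no longer identifiable, and confined each success rate $p$ to an interval $[\gamma p,p/\gamma]$, where $\gamma$ measures how well a pair stays together. They also analyzed a pair passing through an M/M/1/K queue, to explain why $\gamma$ is often near one. Their model still treats links as independent, although a flow that crosses two links congests both. They closed by asking for measurement methods immune to spatial and temporal dependence.

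This paper gives such a method for queueing networks. The idea is to use the way that probes interfere with one another in a queue. Suppose that a fast train of suitable length is delivered intact. To leading order in the spacing, this has only one explanation: the path was empty, and the probes filled every buffer. Such a train both tests the hidden queues and resets them to a known state. Probes placed between two resets then interrogate the path from a known initial state to a known final state. We show that these experiments reveal the whole path. Analytic continuation removes the need for the trains to be fast.

The model has drop-tail queues with buffers of size at least two, independent phase-type service times with densities positive at zero, and exogenous Markovian cross traffic. Within it we prove three results.

1. The loss statistics of one path determine its length, buffer sizes and service distributions, and the joint law of the cross traffic on all its subpaths (Theorem 1). No branching is required.
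2. The loss statistics of a tree determine its physical topology, all link loss rates, and the mean rate of every cross-traffic route (Theorem 2).
3. Over classes of paths with bounded size, rates and mixing times, the loss rates can be estimated from a number of probes polynomial in the inverse accuracy, however many states the traffic model has (Theorem 3).

The second result recovers a traffic matrix, the object of Vardi's form of tomography [5], without any link counts. All three results concern the information in the measurements. The exponent in the third is large, and we do not claim a practical probing scheme.

### B. Related Work

Stripes reduce the bias caused by imperfect correlation, but the estimators of [4] are exact only when the correlation is perfect. Ghita, Argyraki and Thiran [6] allow links to be correlated within known groups, under a condition on the paths that cover them. Bowden and Veitch [7] identify the logical multicast topology within certain classes of dependent loss models. In models based on additive link metrics, a router without branching cannot be detected [8].

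The closest work treats links as queues. Alouf, Nain and Towsley [9] estimate the buffer size and cross-traffic intensity of a single bottleneck. Baccelli, Kauffmann and Veitch [10] formulate probing as an inverse problem in queueing theory, and recover residual capacities of product-form networks from delays. Glynn and Mandjes [11] identify Jackson networks from the entry and exit records of all customers, and show that in a tandem the service rates may be recoverable only up to permutation. These network results use timing data, infinite buffers, Poisson traffic and exponential service. We know of no earlier result that identifies a multihop finite-buffer network with dependent traffic from losses alone.

Two general ideas are borrowed. Encoding an input-output map by its values on words in noncommuting operators comes from bilinear realization theory [12]. Recovering a hidden chain layer by layer from its fastest responses appears in inverse problems for random walks [13].

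### C. Organization

Section II describes the network and the measurements. Section III constructs the reset and finds the buffer sizes. Section IV proves identifiability, and Section V treats estimation. Section VI gives two counterexamples, and Section VII concludes. A stability estimate is proved in the Appendix.

## II. PROBLEM STATEMENT, QUEUE MODEL, AND MEASUREMENT FRAMEWORK

### A. Problem Setup

The network is a finite tree, directed away from the sender, whose leaves are the receivers. Each edge is one queue, and internal vertices may have a single child. A *route* is a directed subpath. A cross packet enters at the first queue of its route and leaves after the last, unless it is dropped earlier. The tree and all its parameters are unknown.

The *success rate* $p_j$ is the probability that an isolated probe, sent into the stationary network, is accepted by queue $j$ given that it gets there. The loss rate is $1-p_j$.

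### B. Queue and Traffic Models

**A1.** Queue $j$ has one server, works first-in first-out, and holds at most $K_j$ packets including the one in service, where $2\le K_j<\infty$. A packet that finds it full is dropped. There are no other losses and no propagation delays.

**A2.** Service times are independent of each other and of the traffic. At queue $j$ they have a phase-type density
$$f_j(t)=\alpha_je^{tA_j}\xi_j,\qquad \mu_j:=f_j(0)>0.$$
Here $\alpha_j$ is the initial distribution on finitely many phases, $A_j$ is the subgenerator, and $\xi_j$ is the vector of exit rates.

**A3.** Cross traffic is generated by an *environment*, a Markov chain on a finite or countable set that does not react to the network. The nonnegative matrix $G_r$ contains the rates of transitions accompanied by an arrival on route $r$. The matrix $G_0$ contains the remaining rates and the negative diagonal. Total rates are bounded, and the generator $G=G_0+\sum_rG_r$ is irreducible and positive recurrent, with stationary law $\nu$.

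Without probes, the queues and the environment have a unique stationary law $\pi$. Indeed, the environment is ergodic, the buffers are finite, and from any state the network can empty before the next arrival.

A packet that leaves a sender-receiver path never returns to it, so each path is a system of the same kind. Except in Section IV-E we work with one path, whose queues are numbered $1,\dots,d$. Its routes are the pairs $(i,e)$ with $1\le i\le e\le d$, and their matrices are written $G_{ie}$. Routes that miss the path are absorbed into $G_0$.

### C. Measurement Framework

Fix a minimum spacing $\delta>0$. A *train* is a finite sequence of unicast probes with gaps $t_1,\dots,t_m\ge\delta$, sent into the stationary network. Probes occupy buffer space and are served like other packets. The *pattern* of a train records which probes are delivered. The *loss statistics* are the probabilities of all patterns of all trains.

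To compute one such probability, label each probe $B$ if it is to be delivered and $L$ if it is to be lost. A *violation* occurs when a $B$-probe is dropped or an $L$-probe is delivered. The state consists of the labeled packets in each queue, the service phases, and the environment. Let $Q$ be its generator, killed at a violation. Let $B$ and $L$ also denote the operators that offer a labeled probe to queue 1. Let $\omega$ give the probability, from each state, that no violation ever occurs. Operators act on row vectors, so time runs from left to right. The pattern $X_0,\dots,X_m\in\{B,L\}$ has probability
$$\pi X_0e^{t_1Q}X_1\cdots e^{t_mQ}X_m\,\omega. \tag{1}$$

Since $Q$ is bounded, (1) is an entire function of the gaps. Its values for $t_i\ge\delta$ determine its derivatives at zero. Thus the loss statistics determine
$$\phi(w):=\pi w\omega$$
for every word $w$ in $B,L,Q$ that begins and ends with a probe letter. We extend $\phi$ linearly to combinations of words, which we call polynomials.

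### D. Scope of the Modeling Assumptions

No independence of losses is assumed. Queues are coupled by the packets that they share and by the environment. Markovian arrival processes are weakly dense among marked point processes [14], and A3 sets no bound on the mixing time. The service laws in A2 are weakly dense among laws on $(0,\infty)$, because a phase-type law can be mixed with a small exponential component. They include the M/M/1/K model of [2].

The substantial restrictions are that service times are drawn afresh at each hop and that the cross traffic does not respond to congestion. Identifiability does not pass to all limits of the model, as Section VI shows.

## III. RESETTING THE PATH

### A. Histories

The operator $Q$ is a sum of terms of four kinds, which we call *events*:

- a *tick* at a busy queue $j$, which applies $A_j$ to its phase;
- a *completion* at a busy queue $j$, which closes the service with $\xi_j$ and forwards the packet;
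- an *arrival* on a route $r$, which applies $G_r$ to the environment;
- a *silent* event, which applies $G_0$.

Each new service at queue $j$ is opened with $\alpha_j$. Replacing each $Q$ in a word by an event gives a *history*. It is *admissible* if its events are possible and cause no violation. The action of a word is the sum over its admissible histories. A service that is opened and closed with $k$ ticks in between contributes the factor
$$\alpha_jA_j^k\xi_j=f_j^{(k)}(0)=:\mu_j\theta_{j,k}.$$

Write $E$ for the empty path. Write $F$ for the path in which every queue is full of $B$-probes and every service has just been opened.

**Lemma 1.** *Suppose that queues $1,\dots,i$ are full and that queues $1,\dots,i-1$ contain only $B$-probes. Every admissible history of $Q^kB$ contains completions at queues $i,i-1,\dots,1$, in this order. In particular $k\ge i$, and if $k=i$ there are no other events.*

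*Proof.* The new probe needs a vacancy at queue 1, and hence a completion there. For $j<i$, the first completion at queue $j$ forwards a $B$-probe, so it must follow a completion at queue $j+1$. ∎

### B. Buffer Sizes

Define
$$Z_j=B^{K_1}(QB)^{K_2}\cdots(Q^{j-1}B)^{K_j},$$
with $Z_0$ the empty word. Once queues $1,\dots,i-1$ are full of $B$-probes, each factor $Q^{i-1}B$ moves one probe into queue $i$ and refills the earlier queues. By induction, $Z_j$ is admissible exactly when queues $1,\dots,j$ are initially empty. Its history is then unique. It fills these queues and changes nothing else.

It follows that, for $j\le d$,
$$\phi\big(Z_{j-1}(Q^{j-1}B)^k\big)>0\quad\text{if and only if}\quad k\le K_j. \tag{2}$$
For $j=d+1$ the left side is positive for every $k$. Applying this test for $j=1,2,\dots$ determines the buffer sizes and $d$.

The word $Z:=Z_d$ is the reset. It annihilates every nonempty state, leaves the environment unchanged, and sends $E$ to $zF$, where $z$ is a monomial in $\mu_1,\dots,\mu_d$.

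For a polynomial $w$, let $[w]$ be its block from $F$ to $E$. This is a matrix indexed by the environment. Let the row vector $a$ be the restriction of $\pi$ to $E$, and let the column vector $b$ be the value of $\omega$ at $F$. Then $a\ge0$, $a\ne0$ and $b>0$. The reset property gives $\phi(Z)=z\,ab>0$ and
$$[wZw']=z[w][w'],\qquad \frac{\phi(ZwZ)}{z\,\phi(Z)}=\frac{a[w]b}{ab}. \tag{3}$$

### C. Service Densities at the Origin

Put
$$\kappa_j=K_1+\dots+K_j,\qquad m_j=\sum_{i=1}^d\min(\kappa_i,\kappa_j),\qquad D=m_d,$$
with $\kappa_0=0$. Let $n^{(j)}$ be the occupancy with queues $1,\dots,j$ empty and the others full.

To empty the first $j$ queues from $F$ without a violation, queue $i\le j$ must complete $\kappa_i$ probes and each later queue at least $\kappa_j$. This takes at least $m_j$ events. With exactly $m_j$ events, all are completions and the final occupancy is $n^{(j)}$. The number $N_j\ge1$ of admissible orders depends only on the buffer sizes.

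For $1\le j<d$, let $L_j$ be the word $Z_jQ^jB$ with its first letter changed to $L$, and set $L_0=L$. The $L$-probe in $L_j$ cannot be dropped at a queue $i\le j$. Because $K_i\ge2$, a $B$-probe follows it into queue $i$ before any completion there, and would be dropped too. So $L_j$, like $Z_j$, requires the first $j$ queues to be empty. It refills them and then offers the $L$-probe to queue $j+1$.

Consequently $Q^{m_j}L_j$ takes $F$ back to $F$, with the $L$-probe dropped at queue $j+1$. Each queue completes $\kappa_j$ $B$-probes, and queues $1,\dots,j$ also complete the $L$-probe. With $\bar\mu=\mu_1\cdots\mu_d$ we obtain, for $1\le j<d$,
$$\frac{\phi(ZQ^dB)}{\phi(Z)}=\bar\mu,\qquad
\frac{\phi(ZQ^{m_j}L_j)}{\phi(Z)}=N_j\,\bar\mu^{\kappa_j}\mu_1\cdots\mu_j. \tag{4}$$
These ratios determine every $\mu_j$, and hence $z$.

## IV. IDENTIFIABILITY

### A. Slack and Levels

Let $w$ be a word in $B$ and $Q$ with $k$ letters $B$. In an admissible history from $F$ to $E$, queue $j$ completes exactly $\kappa_j+k$ probes. The number of other events,
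$$s=(\text{number of letters }Q)-D-dk,$$
is the *slack* of $w$. Put $\langle w\rangle=[w]/\prod_j\mu_j^{\kappa_j+k}$. For example, $\langle Q^D\rangle=N_dI$.

Let $H_i=\sum_{e\ge i}G_{ie}$. Slack can be spent in four ways.

- A silent event uses one unit and contributes $G_0$.
- A cross packet dropped on arrival at queue $i$ uses one unit. Summed over its routes, it contributes $H_i$.
- A service at queue $j$ with $k$ ticks uses $k$ units and contributes $\theta_{j,k}$.
- A cross packet accepted at $i$ and last served at $e$ uses $e-i+2$ units, apart from ticks. It contributes $\mu_i\cdots\mu_e$ times a matrix. The matrix is $G_{ie}$ if $e<d$ and queue $e+1$ is not full when the packet leaves. Otherwise all routes $(i,e')$ with $e'\ge e$ give the same evolution, and their sum is $H_i-\sum_{e'<e}G_{ie'}$.

We accordingly assign *level* 1 to $G_0$ and the $H_i$, level $s$ to $\theta_{j,s}$, and level $e-i+2$ to $G_{ie}$ for $e<d$. A word of slack $s$ involves only quantities of level at most $s$. A quantity of level $s$ occurs only when it consumes all the slack, so it occurs linearly. The next two subsections show that these linear terms can be separated.

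Both use a *counting model*, whose states are the occupancies $n\in\prod_j\{0,\dots,K_j\}$. Let $S_j$ move one packet from queue $j$ to queue $j+1$, or out of the path if $j=d$. Let $B$ add a packet to queue 1. An impossible move gives zero. Put $S=\sum_jS_j$, and write $u(S)$ for the polynomial $u$ with $Q$ replaced by $S$. The *work* $W(n)=\sum_jn_j(d-j+1)$ falls by one at each completion, and $W(F)=D$.

**Lemma 2.** *In the counting model, the word*
$$v_n=B^{K_1-n_1}(QB)^{K_2-n_2}\cdots(Q^{d-1}B)^{K_d-n_d}\,Q^D$$
*sends $n$ to $N_dE$ and annihilates every lexicographically larger occupancy. Hence a vector $y$ is zero if $y\,v(S)$ has zero coefficient at $E$ for every word $v$.*

*Proof.* By Lemma 1, the successive blocks fill the successive queues of $n$. A larger occupancy overflows at the first queue where it differs from $n$. For the last assertion, apply $v_n$ with $n$ the smallest element of the support of $y$. ∎

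### B. The First Level

For coefficients $\gamma,\rho_j,\beta_j$, define the diagonal operator
$$\Delta(n)=\gamma+\sum_j\rho_j1\{n_j=0\}+\sum_j\beta_j1\{n_j=K_j\}.$$
Let $u^\Delta$ be the sum of all ways of replacing one $Q$ in $u$ by $\Delta$ and the others by $S$. If $w$ has slack one, then $\langle w\rangle$ is the coefficient of $E$ in $Fw^\Delta$, evaluated at
$$\gamma=G_0+\sum_j\theta_{j,1}I,\qquad \rho_j=-\theta_{j,1}I,\qquad \beta_j=H_j. \tag{5}$$

We need one more word, $w_*=Q^{m+1}L_{d-1}Q^D$, where $m=m_{d-1}$. Its $L$-probe must be dropped at queue $d$, so its first $m+1$ events must lead from $F$ to $n^{(d-1)}$. They include $m$ probe completions. The extra event cannot be an accepted arrival, which would require a further completion. Nor can it be another probe completion, which would leave a vacancy at queue $d$. Thus $[w_*]$ is a known positive multiple of the coefficient of $n^{(d-1)}$ in $F(Q^{m+1})^\Delta$, again evaluated at (5).

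**Lemma 3.** *Let $\gamma,\rho_j,\beta_j$ be real. Suppose that $Fw^\Delta$ has zero coefficient at $E$ for every word $w$ in $B,Q$, and that $F(Q^{m+1})^\Delta$ has zero coefficient at $n^{(d-1)}$. Then $\gamma$ and all the $\rho_j,\beta_j$ vanish.*

*Proof.* We have $(uv)^\Delta=u^\Delta v(S)+u(S)v^\Delta$. The first hypothesis and Lemma 2 therefore give
$$Fu(S)=0\quad\Longrightarrow\quad Fu^\Delta=0. \tag{6}$$

*Step 1: a local identity.* Let $x$ have its first $i$ queues full, where $0\le i\le d$. Write $x^+$ for $x$ with a packet added to queue $i+1$. This means zero if that queue overflows, and $x$ itself if $i=d$. Put $S_{>i}=\sum_{j>i}S_j$ and
$$Y_i=Q^{i+1}B-i\,Q^iBQ.$$
We claim that
$$xY_i(S)=(xS_{>i})^+,\qquad xY_i^\Delta=\big(\Delta(x)-\beta_1-\dots-\beta_i\big)x^+. \tag{7}$$

By Lemma 1, a history of $Q^{i+1}B$ consists of the chain of completions at $i,\dots,1$ and one extra event. The extra event either precedes the chain or takes one of the $i$ positions after its start.

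Suppose that it is a completion. Before the chain it must be downstream of queue $i$, which gives $(xS_{>i})^+$. In any later position it is at queue $i$ or downstream. Since $K_i\ge2$, it then commutes with the rest of the history and gives $x^+S$. These $i$ terms cancel against $iQ^iBQ$.

Suppose instead that it is $\Delta$. Before the chain it contributes $\Delta(x)$. Just after the completion at queue $k$, the occupancy is $x^+$ with one vacancy at $k$. Since $K_k\ge2$, the contribution is $\Delta(x^+)-\beta_k$. The word $iQ^iBQ$ subtracts $i\Delta(x^+)$. This proves (7).

*Step 2: $\gamma=0$.* Take $i=d$ and $x=F$. Then $FY_d(S)=0$ and $FY_d^\Delta=\gamma F$, so (6) gives $\gamma=0$.

*Step 3: $\beta_j=0$ for $j<d$.* Put $i=j-1$ and
$$V=(Q^iB)^{K_j-1}\,(Q^iBQ-Y_i).$$
Let $x$ have its first $i$ queues full and queue $j$ empty. Let $x_k$ be $x$ with $k$ packets in queue $j$. Using (7) and $K_j-1\ge1$, we find
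$$xV(S)=x_{K_j}S_{>i}-(x_{K_j-1}S_{>i})^+=0,$$
$$xV^\Delta=\Big(\Delta(x_{K_j})-\Delta(x_{K_j-1})+\sum_{k\le i}\beta_k\Big)x_{K_j}=(\beta_1+\dots+\beta_j)\,x_{K_j}.$$
Here $\Delta$ cannot occur inside a factor $Q^iB$, by Lemma 1.

Now take $u=Q^DZ_iV$, so that $Fu(S)=0$. If $\Delta$ occurs in $Q^D$, that factor leaves a single packet in queue $d$. Queue $j$ is then still empty after $Z_i$, and $V(S)$ annihilates the result. By Lemma 1, $\Delta$ cannot occur in $Z_i$. Hence $Fu^\Delta$ is $N_d(\beta_1+\dots+\beta_j)$ times a single occupancy. By (6) this partial sum vanishes for every $j<d$.

*Step 4: symmetry.* Reverse time and replace each $n_j$ by $K_j-n_j$. This maps histories from $F$ to $E$ to histories from $F$ to $E$ of the reversed word, and exchanges the roles of $\rho_j$ and $\beta_j$. Step 3 therefore also gives $\rho_j=0$ for $j<d$. For the word $Q^{D+1}$, the same symmetry shows that $\rho_d$ and $\beta_d$ have equal positive coefficients. Hence $\beta_d=-\rho_d$.

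*Step 5: the last queue.* Let $B_d$ add a packet to queue $d$. It commutes with $S_j$ for $j<d$, and
$$B_dS_d-S_dB_d=1\{n_d=0\}-1\{n_d=K_d\}.$$
So $\Delta=\rho_d(B_dS-SB_d)$. The sum defining $(Q^{m+1})^\Delta$ telescopes, and since $FB_d=0$,
$$F(Q^{m+1})^\Delta=-\rho_d\,FS^{m+1}B_d.$$
The vector $FS^{m+1}B_d$ has positive coefficient at $n^{(d-1)}$. The second hypothesis gives $\rho_d=0$. ∎

### C. The Higher Levels

Fix $s\ge2$. For a word $w$ of slack $s$, Section IV-A gives
$$\langle w\rangle=\sum_{j=1}^dc_j(w)\,\theta_{j,s}I+\sum_{e=s-1}^{d-1}c'_e(w)\,\mu_{e-s+2}\cdots\mu_e\,G_{e-s+2,\,e}+P_w. \tag{8}$$
Here $P_w$ is a polynomial in the $\mu_j$ and the quantities of lower level, determined by $w$ and the buffer sizes. The integers $c_j(w)$ and $c'_e(w)$ count admissible histories from $F$ to $E$:

- In those counted by $c_j$, the slack consists of $s$ ticks within one service at queue $j$.
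- In those counted by $c'_e$, it consists of one cross packet that receives $s-1$ services and leaves queue $e$ while queue $e+1$ is not full.

Both counts are zero for words of any other slack.

**Lemma 4.** *The functions $c_1,\dots,c_d$ and $c'_{s-1},\dots,c'_{d-1}$ are linearly independent.*

*Proof.* Suppose that $\sum_j\lambda_jc_j+\sum_e\eta_ec'_e=0$. Give each history the corresponding weight $\lambda_j$ or $\eta_e$. Let $F_j$ be the occupancy with the first $j$ queues full and the rest empty.

*Step 1: the cross packets.* For $0\le j<d$, consider the word
$$Q^{D+s-1}\,Z_j\,Q^{W(F_j)+1},$$
which has slack $s$. Its first factor has more than $D$ events, so the ticks or the cross packet must begin there. The initial probes and the slack together account for $D+s$ events, and exactly one of these remains after the first factor. The path then holds a single packet awaiting its last completion. It is either a cross packet at its exit queue $e$, or a probe at queue $d$ with no ticks still to come.

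The first state has total weight $h_e\eta_e$ with $h_e>0$. Call the total weight of the second $h$. The rest of the word has an admissible continuation exactly when the packet lies beyond queue $j$. Therefore
$$h\,t_{jd}+\sum_{e>j}h_e\eta_e\,t_{je}=0,$$
with all $t_{je}>0$. Taking $j=d-1,d-2,\dots,0$ shows that $h=0$ and then that every $\eta_e=0$.

*Step 2: ticks before the last queue.* Call a state *waiting at $k$* if the service at queue $k$ has had some, but not all, of its $s$ ticks. That service cannot yet complete. Call a state *finished* if all $s$ ticks have occurred. Finished states evolve as in the counting model.

Apply $Y_d$ to $F$. The histories without ticks cancel, by (7). In $Q^{d+1}B$, a tick at queue $k$ must follow the completion at $k$, because $s\ge2$. This leaves $k$ positions for it. In $Q^dBQ$ there is one position. So $Y_d$ produces the full path waiting at $k$, after one tick, with weight $(k-d)\lambda_k$.

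Suppose that $j<d$ is the smallest index with $\lambda_j\ne0$. Apply a further $D-W(F_j)+s-2$ letters $Q$, and call the resulting combination of states $y$. By hypothesis, every continuation of $y$ to $E$ by a word has total weight zero.

Each waiting state in $y$ waits at some $k\ge j$ and has its first $k$ queues full. It needs a tick and $k$ completions, hence at least $j+1$ events, before it can accept a probe.

Each finished state $n$ in $y$ has work $W(F_j)+1$. This is less than $W(F_{j+1})$, because $K_{j+1}\ge2$. So one of its first $j+1$ queues is not full, and the word $v_n$ of Lemma 2 begins with $Q^iB$ for some $i\le j$. This word annihilates all the waiting states. Taking the lexicographically smallest finished state with nonzero weight would now give a contradiction. Thus $y$ has no finished part.

Finally, continue $y$ by $Q^{j+1}B\,Q^{W(F_j)+d-j}$. States waiting at $k>j$ are annihilated. All states waiting at $j$ have weights of the sign of $(j-d)\lambda_j$. One of them is $F_j$ with one tick to go, reached by draining the later queues and ticking $s-2$ more times. This state has an admissible continuation. The total weight is therefore nonzero, a contradiction.

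*Step 3.* Only $\lambda_d$ remains, and $c_d(Q^{D+s})>0$. So $\lambda_d=0$. ∎

### D. Recovering the Path

Consider two paths with the same loss statistics. Their environments and phase spaces may differ. By (2) and (4), they have the same $d$, $K_j$ and $\mu_j$. We prove the following by induction on $s$:

> The scalars $\theta_{j,k}$ with $k\le s$ agree. For each matrix $M$ of level at most $s$, there is one polynomial $p_M$ such that $[p_M]=M$ in both paths.

Call a matrix *accessible* if it has such a common polynomial. The identity is accessible through $Q^D$. By (3), sums and products of accessible matrices are accessible, as are their multiples by scalars on which the paths agree.

For $s=1$, Lemma 3 says that a linear map on $\mathbb R^{2d+1}$ is injective. Each of $\gamma,\rho_j,\beta_j$ is therefore a fixed linear combination of finitely many of its values. The same combinations apply to the matrices (5). For $s\ge2$, the term $P_w$ in (8) is accessible by induction and can be subtracted. Lemma 4 then gives fixed linear combinations that isolate each term of level $s$.

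In either case we obtain a common polynomial $p$ whose block is $\theta_{j,s}I$ in each path, with that path's own value of $\theta_{j,s}$. By (3), this value is $\phi(ZpZ)/(z\phi(Z))$, so the two values agree. The matrices of level $s$ are then accessible, which completes the induction.

The entire function $f_j$ is determined by its derivatives $\mu_j\theta_{j,k}$. Also $G_{id}=H_i-\sum_{e<d}G_{ie}$ is accessible. By (3), the ratio $aMb/ab$ agrees in the two paths for every product $M$ of $G_0$ and the $G_r$. Expanding the exponentials and using ergodicity of the environment, so does
$$\lim_{t\to\infty}\frac{a\,e^{tG}Me^{tG}\,b}{a\,e^{2tG}\,b}=\nu M\mathbf 1.$$
These numbers determine the densities
$$\nu\,e^{t_0G_0}G_{r_1}e^{t_1G_0}\cdots G_{r_n}e^{t_nG_0}\mathbf 1$$
of the arrival times and routes on every bounded interval. We have proved the following theorem.

**Theorem 1.** *Assume A1–A3 and let $\delta>0$. The loss statistics of a single path, for trains with gaps at least $\delta$, determine:*

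1. *the number $d$ of queues and the buffer sizes $K_1,\dots,K_d$, in order;*
2. *the service densities $f_1,\dots,f_d$, in order;*
3. *the law of the stationary process of cross-traffic arrivals, marked by their entry and exit queues on the path.*

*In particular, they determine the loss rate of every queue on the path.*

The last statement holds because these three items specify the stationary behavior of the path, with or without probes. For the same reason, the delay distributions and the conditional packet-pair success probabilities of [2] are determined.

### E. Recovering the Tree

Theorem 1 applies to each receiver. It remains to find how many edges two paths share. Formula (1) holds on the tree, with separate probe letters for each receiver.

Suppose that the paths to two distinct receivers share their first $j\ge0$ edges. Using the buffer sizes of the first path, form the word
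$$Z_j(Q^jB)^{K_{j+1}+1}.$$
Address its first probe to the second receiver, and all other probes to the first receiver. By Lemma 1, exactly $K_{j+1}+1$ probes leave the shared segment, with no completions beyond it. If the next edge is shared, one of them is dropped and the word has value zero. If it is not shared, the first probe takes the other branch, and the value is positive. Repeating this test gives the shared length of every pair of paths. Together with the path lengths, these numbers determine the tree.

Let $\Lambda(i,e)$ be the mean rate of cross packets that enter at edge $i$ and whose route contains edge $e$. Theorem 1 gives this rate from any path through $e$. The rate of the route from $i$ to $e$ is $\Lambda(i,e)-\sum_{e'}\Lambda(i,e')$, where $e'$ runs over the edges immediately below $e$. The conclusions are collected in the next theorem.

**Theorem 2.** *Assume A1–A3 and let $\delta>0$. The loss statistics of unicast trains with gaps at least $\delta$ determine the physical tree, including its non-branching vertices. They also determine the buffer size, service density and loss rate of every edge, and the mean rate of every cross-traffic route.*

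## V. ESTIMATION FROM FINITELY MANY PROBES

For an integer $R\ge2$, let $\mathcal N_R$ be the class of paths that satisfy A1–A3 and the following bounds.

- The length $d$ and all the $K_j$ are at most $R$.
- Each service law has at most $R$ phases, each with total rate at most $R$, and $\mu_j\ge1/R$. From every phase, the service ends within time $R$ with probability at least $1/R$.
- Each environment state has total rate at most $R$, counting arrivals. Any two rows of $e^{RG}$ have total variation distance at most $1-1/R$.

The number of environment states is unrestricted. Below, $c$ and $C$ are positive constants that depend only on $R$ and $\delta$ and may change from line to line.

On summable row vectors, $\|Q\|\le4R^2$. Put $h=\log(5/4)/(4R^2)$. Let $\mathcal D_N$ consist of all trains with at most $N$ gaps, of the form $\delta+hl_i$, where the $l_i$ are nonnegative integers with $\sum_il_i\le N$. There are at most $2^{2N+1}$ such trains. Call two paths *$N$-close* if all their pattern probabilities on $\mathcal D_N$ differ by at most $8^{-N}$.

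**Lemma 5.** *Let two paths in $\mathcal N_R$ be $N$-close. If the word $w$ has length $|w|\le N$ and begins and ends with probe letters, then $|\phi(w)-\phi'(w)|\le C^{|w|}2^{-N}$.*

*Proof.* The operator $U=e^{hQ}-I$ has norm at most $1/4$. For $k\ge0$ we have $Q^k=e^{\delta Q}g_k(U)$, where
$$g_k(u)=(1+u)^{-\delta/h}\Big(\frac{\log(1+u)}h\Big)^k=\sum_lg_{kl}u^l,\qquad \sum_l|g_{kl}|2^{-l}\le C^{k+1}.$$
Substitute this expansion between each two successive probe letters of $w$. The terms of total degree above $N$ in $U$ contribute at most $C^{|w|}2^{-N}$ in either path. A term of degree $l\le N$ is, apart from its $g$-coefficients, a signed sum of pattern probabilities from $\mathcal D_N$ whose coefficients have total modulus $2^l$. All such terms together differ between the paths by at most $C^{|w|}4^N8^{-N}$. ∎

The Appendix deduces that, for $N\ge C$, two $N$-close paths have the same $d$ and $K_j$, and that
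$$|p_j-p'_j|+\|f_j-f'_j\|_1\le Ce^{-cN}\qquad\text{for all }j. \tag{9}$$
It also shows that probes leave the path, and the path forgets its initial state, at a uniform exponential rate.

Send each train of $\mathcal D_N$ a total of $\lceil CN64^N\rceil$ times, with a silence of length $C'N$ before each repetition. Take $C'$ large. A union bound over the repetitions shows that the joint law of the patterns is within $e^{-N}$, in total variation, of that of independent stationary experiments. By Hoeffding's inequality, with probability at least $1-2e^{-N}$, every pattern frequency is within $8^{-N}/2$ of its probability.

As the estimate, take any member of $\mathcal N_R$ that fits all the frequencies to this accuracy. On the event just described, such a member exists and is $N$-close to the true path. The experiment uses at most $C^N$ probes and time $C^N$. Choosing $N=\lceil C\log(1/\varepsilon)\rceil$ in (9) gives the following result.

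**Theorem 3.** *For every $R$ and $\delta>0$ there is a constant $C$ with the following property. For each $\varepsilon\in(0,1/2)$ there are an estimator and a fixed schedule of at most $\varepsilon^{-C}$ probes, spaced at least $\delta$ apart and lasting at most $\varepsilon^{-C}$. For every path in $\mathcal N_R$, with probability at least $1-\varepsilon$, the estimator returns $d$ and all the $K_j$ exactly, and*
$$|\hat p_j-p_j|\le\varepsilon,\qquad \|\hat f_j-f_j\|_1\le\varepsilon\qquad\text{for all }j.$$

## VI. TWO COUNTEREXAMPLES

### A. Buffers of Size One

Take two exponential queues with $K_1=K_2=1$ and no cross traffic. Discard the states in which an $L$-probe is certain to be delivered. Five states remain:

- $E$, the empty path;
- $x$ and $y$, with one $B$-probe in the first or the second queue, respectively;
- $u$ and $v$, with a $B$-probe or an $L$-probe, respectively, behind a $B$-probe.

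We have $EB=x$, $yB=u$ and $yL=v$. The letter $L$ fixes $x,u,v$, and all other insertions give zero. Moreover $EQ=0$ and
$$xQ=\mu_1(y-x),\qquad yQ=\mu_2(E-y),$$
$$uQ=\mu_2x-(\mu_1+\mu_2)u,\qquad vQ=\mu_1y-(\mu_1+\mu_2)v.$$
With $\lambda=\mu_1/\mu_2$, replace $y,u,v$ by
$$(1-\lambda)x+\lambda y,\qquad \lambda u,\qquad (1-\lambda)x+\lambda v.$$
Substitution gives the same relations with $\mu_1$ and $\mu_2$ exchanged. Since $\pi=E$, and $\omega$ is determined by $Q\omega=0$ and $\omega(E)=1$, the two orders have identical loss statistics. This is a loss analogue of the interchangeability of exponential queues [15]. Theorem 1 therefore fails if buffers of size one are allowed.

### B. Deterministic Service

Take three queues with equal buffers, of size at least two, and service times exactly one. Departures from any queue are at least one time unit apart. A later queue without cross traffic thus loses nothing and acts as a fixed delay.

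Place Poisson cross traffic on route $(2,2)$ alone, or the same traffic on route $(3,3)$ alone. By stationarity, every train has the same pattern law in the two cases. Yet an isolated probe can be lost only at queue 2 in the first case, and only at queue 3 in the second. Without some condition on the service times, single-path measurements cannot locate losses.

## VII. EXTENSIONS AND CONCLUSIONS

Under A1–A3, dependent links and imperfectly correlated probes do not prevent exact unicast tomography. The ambiguity found in [2] disappears once the model accounts for the buffer space occupied by probes and the measurements include longer trains. The delivery record then determines each path completely, and the loss rates can be estimated at a polynomial rate on the classes $\mathcal N_R$.

Several questions remain. We have not determined how the best exponent in Theorem 3 depends on $R$ and $\delta$, or whether the estimator can be computed efficiently. Theorem 2 gives the traffic law along each path and the rate of each route, but not the joint law of traffic on different branches. The proof also does not cover service densities that vanish at zero, or cross traffic that reacts to losses as TCP does.

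## APPENDIX

### I. STABILITY OF THE RECONSTRUCTION

We prove (9) for two $N$-close paths in $\mathcal N_R$.

*Uniform bounds.* From any state, with probability at least $c$, no cross packet arrives during a period of length $C$ and the path empties in that period. The assumption on $e^{RG}$ allows two copies of the environment to be coupled at an exponential rate. Once they agree, give them the same arrivals. The two paths then become empty together at an exponential rate. So probes leave the path, and the initial state is forgotten, by time $t$ except with probability $Ce^{-ct}$.

Also $f_j\ge1/(2R)$ on an interval $[0,c]$. Starting from newly opened services, any prescribed admissible order of completions that empties the path therefore has probability at least $c$. It follows that $a\mathbf 1$, the entries of $b$, $\phi(Z)$ and $p_1\cdots p_d$ are all at least $c$. So are the positive values in (2) with $k\le R+1$.

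*The queues.* By Lemma 5 and (2), the paths have the same $d$ and $K_j$ when $N\ge C$. The reconstruction through level $2R$ uses boundedly many words of bounded length. It applies arithmetic operations whose denominators are bounded away from zero. Hence the $\mu_j$, the $\theta_{j,s}$ with $s\le2R$, and the coefficients of the polynomials $p_M$ for $G_0$ and the $G_r$ are bounded, and differ between the paths by at most $C2^{-N}$.

By the Cayley–Hamilton theorem, $f_j-f'_j$ satisfies a monic linear differential equation of order at most $2R$ with bounded coefficients. Its initial data are at most $C2^{-N}$, so
$$|f_j(t)-f'_j(t)|\le Ce^{Ct}2^{-N}.$$
Both densities have uniform exponential tails. Splitting the integral at a small multiple of $N$ gives $\|f_j-f'_j\|_1\le Ce^{-cN}$.

*The traffic.* Let $M=M_1\cdots M_n$ be a product of the matrices $G_0,G_r$. By (3),
$$\frac{aMb}{ab}=\frac{\phi(Zp_{M_1}Z\cdots p_{M_n}Z)}{z^n\phi(Z)}.$$
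The numerator expands into at most $C^n$ words of length at most $C(n+1)$. For $n\le cN$, Lemma 5 and the coefficient bounds show that this ratio differs between the paths by at most $C^{n+1}2^{-N}$. The same bound, with a larger $C$, holds for products of the nonnegative matrices $P_0=I+G_0/R$ and $P_r=G_r/R$.

Define a measure on arrival sequences in $[-2T,2T]$ by starting the environment from $a$, weighting its final state by $b$, and dividing by $ab$. By uniformization, it is generated by a Poisson number $n$ of uniform epochs, with mean $4RT$. Their labels have weights $aP_{r_1}\cdots P_{r_n}b/ab$, and epochs labeled 0 are deleted. For each $n$ these weights sum to at most $C$.

Take $n_0=\lfloor c_1N\rfloor$ with $c_1$ small, and $T=n_0/(8R)$. Summing over labels, the measures of the two paths differ in total variation by at most
$$C^{n_0+1}2^{-N}+C\,\Pr\{\mathrm{Poisson}(n_0/2)>n_0\}\le Ce^{-cN}.$$
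By mixing, the restriction of each measure to $[-T,T]$ is within $Ce^{-cT}$ of the stationary arrival law multiplied by $(a\mathbf 1)(\nu b)/ab$. This factor lies in $[c,C]$. After normalization, the two stationary arrival laws on $[-T,T]$ differ by at most $Ce^{-cN}$.

*The loss rates.* Start each path empty at time $-T$ and send one probe at time 0. The probability that queue $j$ has accepted it by time $T$ is within $Ce^{-cT}$ of $p_1\cdots p_j$. This event depends only on the arrivals in $[-T,T]$ and on the service times used, whose expected number is at most $C(T+1)$. Coupling the arrivals and these service times shows that $p_1\cdots p_j$ differs between the paths by at most $Ce^{-cN}$. The products are at least $c$, so taking ratios proves (9). ∎
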